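# Robust sums of linear ratios under $\ell_q$ uncertainty: a parity dichotomy and subexponential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize, over a polytope, the worst case of a sum of $p\ge2$ linear ratios whose coefficients depend affinely on a common vector in an $\ell_q$ ball, where $1<q\le\infty$ is rational or infinite. Denominators lie in $[1,\kappa]$ and numerators in $[-\kappa,\kappa]$. The parameters $p,q,\kappa$ are fixed and the error $\varepsilon$ is additive. Let $s$ be the dual exponent of $q$. If $s$ is an even integer, the problem has a fully polynomial approximation scheme. For every other $s$ and sufficiently large $\kappa$, it has none unless P = NP. For these hard cases, put $\gamma(d)=(d-1)/(d+2s-2)$. We give an algorithm whose running time is $\exp(O(\varepsilon^{-\gamma(2p)}\log^3(1/\varepsilon)))$ times a polynomial in the input size. Under the Exponential Time Hypothesis, no exponent below $\gamma(p)$ is possible. Under that hypothesis, the optimal exponent in the hard cases is therefore less than 1 and tends to 1 as $p$ grows.

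**Keywords:** sum of linear ratios; robust optimization; image space; zonoids; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C17, 90C60

## 1. Introduction

This paper concerns the robust sum of linear ratios problem

$$(\mathrm{RFP}):\quad \min_{x\in D}\ F(x),\qquad F(x)=\max_{u\in U}G(x,u),\qquad G(x,u)=\sum_{i=1}^p\frac{a_i(x,u)}{b_i(x,u)},$$

where $p\ge2$, $D\subset R^n$ is a nonempty polytope given by rational inequalities, and $U=\{u\in R^N:\|u\|_q\le1\}$. The functions $a_i,b_i$ have rational coefficients and are affine in each of $x$ and $u$. One coordinate of $u$ may affect several ratios. The exponent $q\in(1,\infty]$ is rational or infinite, and $s=q/(q-1)$, with $s=1$ for $q=\infty$. We assume that

$$|a_i|\le\kappa,\qquad 1\le b_i\le\kappa\qquad\text{on }D\times U.\tag{1}$$

The parameters $p,q,\kappa$ are fixed, while $n$ and $N$ are part of the input. Let $v^*$ be the optimal value. A point $x\in D$ is *$\varepsilon$-optimal* if $F(x)\le v^*+\varepsilon$. A fully polynomial time approximation scheme (FPTAS) finds such a point in time polynomial in the input size and $1/\varepsilon$.

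For the problem without uncertainty, Li, Wang and Zhao [1] proposed an image space branch-and-bound method, and they asked for efficient global algorithms for nonconvex ratio problems under uncertainty. The problem without uncertainty is NP-hard [2], but approximation schemes are known for fixed $p$ under positivity assumptions [3, 4]. With uncertainty, linear programs have convex robust counterparts for every norm [5]. Salahi and Fallahi [6] and Gorissen [7] gave tractable reformulations for a single ratio. Mehmanchi et al. [8] derived mixed-integer formulations for several ratios with binary variables and budgeted uncertainty. These works do not determine when (RFP) can be approximated efficiently.

We show that the answer depends on the parity of $s$. Write

$$\gamma(d)=\frac{d-1}{d+2s-2}<1.$$

First, (RFP) has an FPTAS when $s$ is even, that is, for $q=2,\frac43,\frac65,\dots$ (Theorem 5). Second, for every $s$, an $\varepsilon$-optimal point can be found with $\exp(O(\varepsilon^{-\gamma(2p)}\log^3(1/\varepsilon)))$ convex programs (Theorem 5). Third, if $s$ is not even and $\kappa$ is a sufficiently large constant, there is no FPTAS unless P = NP, and the Exponential Time Hypothesis (ETH) [9] excludes every exponent below $\gamma(p)$ (Theorem 8). In particular, any fixed number of ratios is tractable over an ellipsoid, whereas two ratios are already hard over a box.

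The closest work in method concerns the compression of norms $\theta\mapsto\|M\theta\|_s$ on $R^d$. The special role of even $s$ is known there [10, 11]. For other $s$, Li, Lin and Woodruff [11] showed that accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-2(d-1)/(d+2s)})$ bits, and that this is nearly tight for integer $s$. These are storage bounds and do not imply computational hardness. Our compression follows the partition and moment-matching method of Matoušek [12] and of [11]. It controls increments as well as values, as Siegel [13] did for integer powers. Strong convexity then squares the error, an idea also used in $\ell_s$ regression [14].

Section 2 reduces (RFP) to a family of convex programs. Section 3 gives the algorithm and its complexity. Section 4 proves the lower bounds. Section 5 treats two applications, and Section 6 concludes. Throughout, $|\cdot|$ is the Euclidean norm, $\sigma(t)=|t|^{s-1}\operatorname{sgn}t$ with $\sigma(0)=0$, and $c,C$ are positive constants depending only on fixed parameters.

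## 2. Equivalent problem and its convex restrictions

Collect the numerators and denominators in the image vector

$$y(x,u)=(a_1,\dots,a_p,b_1,\dots,b_p)=y_0(x)+M(x)^Tu\in R^{2p}.$$

The image of $U$ has support function

$$h_x(\theta)=\langle y_0(x),\theta\rangle+\|M(x)\theta\|_s,$$

which is convex in $x$. By (1), the entries of $y_0(x)$ and the $s$-norms of the columns of $M(x)$ are bounded by $\kappa$.

Put $k=p-1$ and $Q=[-\kappa,\kappa]^k$. For $|t|\le p\kappa$ and $\xi,\eta\in Q$, define $\theta_t(\xi,\eta)\in R^{2p}$ by

$$\langle\theta_t(\xi,\eta),y\rangle=a_p-tb_p+\sum_{i=1}^k\big[\xi_i(a_i+b_p)-\eta_i(a_i-b_p)+(\eta_i^2-\xi_i^2)b_i\big].$$

This is a two-sided form of the quadratic transform [15]. Let $\bar\xi_i=(a_i+b_p)/(2b_i)$ and $\bar\eta_i=(a_i-b_p)/(2b_i)$, so that $\bar\xi,\bar\eta\in Q$. Completing squares gives

$$\langle\theta_t(\xi,\eta),y\rangle=b_p(G-t)-\sum_{i=1}^kb_i(\xi_i-\bar\xi_i)^2+\sum_{i=1}^kb_i(\eta_i-\bar\eta_i)^2.\tag{2}$$

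For small $\delta>0$, let $\Xi$ and $\Xi'$ be grids in $Q$ of mesh $\delta$ and $\delta^2$. A *policy* is a map $\pi:\Xi\to\Xi'$. Each policy defines a convex program

$$(\mathrm{CP}_{t,\pi}):\quad\min_{x\in D}\ \Phi_{t,\pi}(x),\qquad \Phi_{t,\pi}(x)=\max_{\xi\in\Xi}h_x\big(\theta_t(\xi,\pi(\xi))\big).$$

**Theorem 1.** Let $x\in D$.

(i) $F(x)\le t$ if and only if $\min_{\eta\in Q}h_x(\theta_t(\xi,\eta))\le0$ for all $\xi\in Q$.

(ii) Every policy satisfies $F(x)\le t+\max\{\Phi_{t,\pi}(x),0\}+p\kappa\delta^2$.

**Proof.** If $F(x)\le t$, then for each $u$ the choice $\eta=\bar\eta$ makes (2) nonpositive. The expression is affine in $u$ and convex in $\eta$, so the minimax theorem gives the condition in (i). Conversely, for a given $u$, take $\xi=\bar\xi$ in (2). The condition yields $b_p(G-t)\le0$.

For (ii), take the point of $\Xi$ nearest to $\bar\xi$. Then $b_p(G-t)\le\Phi_{t,\pi}(x)+p\kappa\delta^2$, and $b_p\ge1$. ⋄

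A rough description of the image is enough to find a good policy.

**Definition 1.** A positively homogeneous function $\tilde h$ is a *$\delta$-sketch* of $x$ if $E=h_x-\tilde h$ satisfies

$$|E(\theta)-E(\theta')|\le\delta|\theta-\theta'|+\delta^2\qquad(|\theta|,|\theta'|\le1).$$

**Theorem 2.** Suppose that $F(x)\le t$ and $\tilde h$ is a $\delta$-sketch of $x$. For each $\xi\in\Xi$, let $\pi(\xi)$ minimize $\tilde h(\theta_t(\xi,\cdot))$ over $\Xi'$ to within $\delta^2$. Then $\Phi_{t,\pi}(x)\le C\delta^2$.

**Proof.** Fix $\xi$, put $g(\eta)=h_x(\theta_t(\xi,\eta))$, and let $\eta^*$ minimize $g$ on $Q$. Theorem 1 gives $g(\eta^*)\le0$. Since $b_i\ge1$, the function $g(\eta)-|\eta|^2$ is a maximum of convex functions. Hence

$$\Delta:=g(\pi(\xi))-g(\eta^*)\ge|\pi(\xi)-\eta^*|^2.$$

Both $\theta_t(\xi,\cdot)$ and $g$ are bounded and Lipschitz on $Q$. Comparing $\pi(\xi)$ with the point of $\Xi'$ nearest to $\eta^*$, and using Definition 1, we obtain

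$$\Delta\le C\delta|\pi(\xi)-\eta^*|+C\delta^2\le C\delta\sqrt\Delta+C\delta^2.$$

Thus $\Delta\le C\delta^2$. ⋄

## 3. Algorithm and its computational complexity

### 3.1. Image compression technique

We use Matoušek's partition theorem [16] in the following form. For fixed $d\ge3$, any set of more than $2K$ points in $R^{d-1}$ can be split into $\Theta(K)$ classes of comparable sizes so that each hyperplane crosses the convex hulls of $O(K^{1-1/(d-1)})$ classes. A hyperplane *crosses* a set if it meets the set without containing it.

**Theorem 3.** There is an explicit list $\mathcal L$, depending only on $p,s,\kappa,\delta$, that contains a $\delta$-sketch of every feasible point of every instance. It can be chosen so that:

(i) $|\mathcal L|\le\delta^{-C}$ if $s$ is even;

(ii) $\log|\mathcal L|\le C\delta^{-2\gamma(2p)}\log^3(1/\delta)$ for every $s$.

**Proof.** Put $d=2p$ and $M=M(x)$. In both cases, round $y_0(x)$ to accuracy $c\delta^2$.

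(i) Here $H(\theta)=\|M\theta\|_s^s$ is a form of degree $s$ with $\binom{d+s-1}{s}$ bounded coefficients. Round them to accuracy $c\delta^{2s}$ to obtain $\tilde H$. Then $\max\{\tilde H,0\}^{1/s}$ is within $\delta^2/4$ of $\|M\theta\|_s$ on the unit ball. List all possible rounded data.

(ii) For a large integer $K$, put

$$r=K^{-1/(d-1)},\qquad \beta^2=K^{-1}r^{2s-1}\log K=K^{-1/\gamma(d)}\log K.$$

We construct a matrix $M'$ with $O(K\log K)$ rows and bounded entries such that $E(\theta)=\|M\theta\|_s-\|M'\theta\|_s$ satisfies

$$|E(\theta)-E(\theta')|\le C\beta|\theta-\theta'|+C\beta^2\qquad(|\theta|,|\theta'|\le1).\tag{3}$$

This suffices. Take $K=\lceil C(\delta^{-2}\log(1/\delta))^{\gamma(d)}\rceil$, round each entry of $M'$ to $O(\log(1/\delta))$ bits, and list all such matrices.

*Normalization.* Appending the rows of $\beta^2I$ gives $M$ full column rank, at an error $O(\beta^2)$. By John's theorem there is an invertible $B$ with $|B\theta|\le\|M\theta\|_s\le\sqrt d\,|B\theta|$. As $\|B\|\le C$, it is enough to treat $MB^{-1}$. We may therefore assume $|\theta|\le\|M\theta\|_s\le\sqrt d\,|\theta|$.

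Normalizing each nonzero row in the maximum norm, and changing its sign if necessary, gives

$$H(\theta):=\|M\theta\|_s^s=\int|\langle\tau,\theta\rangle|^s\,d\mu(\tau),$$

where $\mu$ has mass at most $C$ and is supported on the $d$ facets $\tau_i=1$ of $[-1,1]^d$. We treat each facet separately. At an error $O(\beta^2)$, replace $\mu$ on that facet by equal masses at a very large number of distinct points.

*Partition.* Apply the partition theorem. For a class $P$, let $I_P(\theta)$ be the interval $\langle\operatorname{conv}P,\theta\rangle$. Then

$$\text{each real number lies in at most }CKr\text{ nondegenerate intervals }I_P(\theta).\tag{4}$$

Integrating (4) for the coordinate vectors gives $\sum_P\operatorname{diam}P\le CKr$. Thus the classes of diameter at most $Cr$ contain at least half the points. Keep these classes and repeat on the remaining points. After $O(\log K)$ rounds the remaining mass is at most $\beta^2$, and we discard it. A class kept in round $j$ has mass at most $C2^{-j}/K$.

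*Polynomial approximation.* Let $m=\lceil s\rceil$. Let $e(I)$ be the best uniform error in approximating $\sigma$ on $I$ by a polynomial of degree less than $m$. We claim that the classes kept in any one round satisfy

$$\sum_Pe(I_P(\theta))^2\le CKr^{2s-1}\qquad(|\theta|\le1).\tag{5}$$

For $s=1$, only nondegenerate intervals containing $0$ contribute, so (4) suffices. For $s>1$, put

$$g(t)=|t|^{2s-3}\min\{1,r/|t|\}^{2m-1},\qquad\text{so that}\quad \int_Rg=Cr^{2s-2}.$$

Consider an interval $I$ of length $\ell\le Cr$ at distance $a$ from $0$. If $a\le\ell$, then $e(I)\le(2\ell)^{s-1}$. If $a>\ell$, Taylor's theorem gives $e(I)\le C\ell^ma^{s-1-m}$. In both cases $e(I)^2\le C\int_Ig$, and (4) gives (5).

*Sampling.* The nonnegative measures on a class $P$ with the same moments as $\mu|_P$ up to degree $m$ form a polytope. Its vertices have at most $\binom{m+d}{d}$ atoms. Independently for each class, choose a random vertex $\mu'_P$ with mean $\mu|_P$.

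Fix $\theta,\theta'$ in the unit ball and let $\theta_v=v\theta+(1-v)\theta'$. Then

$$|\langle\tau,\theta\rangle|^s-|\langle\tau,\theta'\rangle|^s=s\langle\tau,\theta-\theta'\rangle\int_0^1\sigma(\langle\tau,\theta_v\rangle)\,dv.$$

Let $X_P$ be the integral of this function against $\mu|_P-\mu'_P$. It has mean zero, and moment matching gives

$$|X_P|\le C\mu(P)\,|\theta-\theta'|\int_0^1e(I_P(\theta_v))\,dv.$$

By Cauchy–Schwarz and (5), the squares of these bounds sum, over all rounds, to at most $C|\theta-\theta'|^2K^{-1}r^{2s-1}$. Apply Hoeffding's inequality to all pairs from a $\beta^2$-net of the unit ball, which has $K^{O(1)}$ points. Some outcome satisfies $|\sum_PX_P|\le C\beta|\theta-\theta'|$ for all these pairs.

Let $M'$ have a row $\mu'_P(\{\tau\})^{1/s}\tau^T$ for each chosen atom, and put $H'(\theta)=\|M'\theta\|_s^s$. Since $H$ and $H'$ are $C$-Lipschitz on the ball, $E_0=H-H'$ satisfies (3). Taking $\theta'=0$ gives $|E_0|\le C\beta$.

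*Taking roots.* On the unit sphere $H\ge1$, and

$$E=E_0\cdot\frac1s\int_0^1(H-vE_0)^{1/s-1}\,dv.$$

The second factor is bounded and $C$-Lipschitz there. Hence $E$ satisfies (3) and $|E|\le C\beta$ on the sphere. Homogeneity extends (3) to the ball. ⋄

### 3.2. Image space sketching algorithm (Algorithm ISSA)

**Step 0.** Given $0<\varepsilon<1/2$, choose a rational $\delta$ of order $c\sqrt\varepsilon$. Form $\mathcal L$ and a grid $\mathcal T$ of mesh $\delta^2$ in $[-p\kappa,p\kappa]$, including the endpoints. Set $UB=+\infty$.

**Step 1.** Take an unexamined pair $(t,\tilde h)\in\mathcal T\times\mathcal L$. Compute a policy $\pi$ by the rule in Theorem 2.

**Step 2.** Solve $(\mathrm{CP}_{t,\pi})$ approximately, obtaining $x\in D$ and $v$ with

$$\Phi_{t,\pi}(x)\le v\le\min_D\Phi_{t,\pi}+\delta^2.$$

If $t+\max\{v,0\}+p\kappa\delta^2<UB$, replace $UB$ by this number and store $x$.

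**Step 3.** If an unexamined pair remains, go to Step 1. Otherwise return the stored point.

### 3.3. Global optimality analysis

**Theorem 4.** Algorithm ISSA returns an $\varepsilon$-optimal point.

**Proof.** By Theorem 1(ii), the stored point always satisfies $F(x)\le UB$. Let $x^*$ be optimal. One examined pair consists of a level $t\in[v^*,v^*+\delta^2]$ and a $\delta$-sketch of $x^*$. For this pair, Theorem 2 gives $v\le C\delta^2$. At termination, therefore, $UB\le v^*+C\delta^2\le v^*+\varepsilon$. ⋄

### 3.4. Computational complexity of the algorithm

**Theorem 5.** If $s$ is even, Algorithm ISSA is an FPTAS. For every $s$, an $\varepsilon$-optimal point is found in time

$$\exp\big(C\varepsilon^{-\gamma(2p)}\log^3(1/\varepsilon)\big)\cdot\operatorname{poly}(\text{input size}).$$

**Proof.** The grids $\Xi,\Xi',\mathcal T$ have size polynomial in $1/\varepsilon$. Each convex program minimizes a maximum of $|\Xi|$ explicit convex functions over a rational polytope. The ellipsoid method solves it to the required accuracy in polynomial time [17]. There are $|\mathcal T||\mathcal L|$ programs, so Theorem 3 gives both claims. ⋄

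## 4. Computational lower bounds

In this section $s$ is not an even integer. We construct an image of $U$ that shares an open piece of its boundary with a level set of the sum of ratios. Small bumps on that piece then force the variables to be nearly Boolean.

### 4.1. Prescribing the support function

For a bounded function $\psi$ on the unit sphere of $R^p$, and for $f\in C_c^\infty(R^k)$, put

$$T\psi(\theta)=\int|\langle\tau,\theta\rangle|^s\psi(\tau)\,d\tau,\qquad f^\sharp(\theta)=|\theta_p|^sf(\theta_1/\theta_p,\dots,\theta_k/\theta_p),$$

with $f^\sharp=0$ when $\theta_p=0$. Fourier inversion of $T$ is classical [18]. We need the following localized estimates.

**Theorem 6.** There is a function $\psi_f$ with $T\psi_f=f^\sharp$ and the following properties.

(i) For $f$ supported in a fixed ball, $\|\psi_f\|_\infty\le C\|f\|_{C^m}$, where $m=m(p,s)$.

(ii) Let $\nu\ge1$, let the points $\xi^j$ in the unit ball of $R^k$ be $1/\nu$-separated, and put $f_j(\xi)=f(\nu(\xi-\xi^j))$. Then, pointwise,

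$$\sum_j|\psi_{f_j}|\le C_f\,\nu^{s+p-1},\qquad \sum_j|\psi_{f_j}|^2\le C_f\,\nu^{2s+p}.$$

**Proof.** Away from the origin, the Fourier transform of $|t|^s$ is $c_s|r|^{-s-1}$, where $c_s=-2\Gamma(s+1)\sin(\pi s/2)$ [18]. Our assumption on $s$ says exactly that $c_s\ne0$. For a unit vector $\omega\in R^k$, define the real function

$$Rf(\omega,t)=\frac1{2(2\pi)^kc_s}\int_R|r|^{s+k}\hat f(r\omega)e^{irt}\,dr.$$

Split the integral by a smooth dyadic partition of unity, and fix an integer $J>s+p$. Integration by parts bounds the piece with $|r|\asymp2^l$ by

$$C\|f\|_{C^m}\,2^{l(s+p)}(1+2^l)^{-J}(1+2^l|t|)^{-J}.$$

These bounds sum to at most $C\|f\|_{C^m}(1+|t|)^{-s-p}$. Since $p\ge2$, we may convolve with $|t|^s$ piece by piece. Fourier inversion in polar coordinates then gives

$$f(\xi)=\iint|\langle\omega,\xi\rangle-t|^s\,Rf(\omega,t)\,dt\,d\omega.$$

Parametrize the sphere by $\tau=(\omega,-t)/\sqrt{1+t^2}$, so that $d\tau=(1+t^2)^{-p/2}\,dt\,d\omega$. Set

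$$\psi_f(\tau)=(1+t^2)^{(s+p)/2}Rf(\omega,t),$$

with value $0$ at the two poles. Then (i) holds and $T\psi_f(\xi,1)=f(\xi)$. Evenness, homogeneity and continuity give $T\psi_f=f^\sharp$.

For (ii), a change of variables gives

$$Rf_j(\omega,t)=\nu^{s+1}Rf\big(\omega,\nu(t-\langle\omega,\xi^j\rangle)\big).$$

A slab of width $1/\nu$ contains $O(\nu^{k-1})$ of the points. This proves the first bound for $|t|\le2$. For $|t|>2$, each of the $O(\nu^k)$ terms is $O(\nu^{-k})$. The second bound follows from the first and $|\psi_{f_j}|\le C_f\nu^{s+1}$. ⋄

### 4.2. An image in contact with a level set

Let $z\in R^p$, $w\in R$ and $P=1+z_p$. In this section $\delta>0$ is a small constant. We use the affine numerators and denominators

$$\begin{aligned}a_i&=P+w,& b_i&=P+\delta z_i\quad(i\le k),\\ a_p&=-kP+\delta\sum_{i\le k}z_i-\delta^2(1-z_p),\qquad& b_p&=P-w.\end{aligned}\tag{6}$$

Put

$$\Sigma=\sum_{i\le k}\frac1{b_i},\qquad \Psi(z)=\sum_{i\le k}\frac{Pz_i^2}{P+\delta z_i}+z_p^2-1,\qquad \Lambda(z)=\frac{\delta^2\Psi(z)}{P\Sigma}.$$

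The identity $P^2/b_i=P-\delta z_i+\delta^2z_i^2/b_i$ gives

$$G=\frac{\Sigma}{P-w}\big(\Lambda(z)-w^2\big).\tag{7}$$

**Theorem 7.** There are a rational $\delta>0$ and a convex body $S\subset R^p$, symmetric about a point $o$, with the following properties.

(i) The support function $h$ of $S-o$ satisfies $h^s=T\rho_0$, where $\rho_0$ lies between two positive constants. On the unit sphere, $1/2\le h^{s-1}\le2$.

(ii) Near $S$, the functions $P,b_1,\dots,b_k$ are positive and $\Lambda(z)\le C_1\operatorname{dist}(z,S)$.

(iii) The coordinate vector $e_p$ is the unique maximizer of $z_p$ on $S$. For $z\notin S$ near $e_p$, we have $\Lambda(z)\ge c_1\operatorname{dist}(z,S)$.

**Proof.** Fix an explicit smooth even function $\varphi$ with $\varphi(t)\ge|t|$, and with equality for $|t|\ge1$. For a small rational $\zeta>0$, put $o=\zeta e_p$ and

$$\Theta(z)=\frac{\Psi(z)+\Psi(2o-z)}2+\zeta\varphi\Big(\frac{\Psi(z)-\Psi(2o-z)}{2\zeta}\Big).$$

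Let $\Omega=\{z:|z-o|\le2,\ |z_p-\zeta|\le1-\zeta/2\}$, on which $P\ge3\zeta/2$. Define $S=\{z\in\Omega:\Theta(z)\le0\}$. This set is symmetric about $o$, and $\Theta(z)\ge\max\{\Psi(z),\Psi(2o-z)\}$.

For $\delta=0$ we have $\Psi=|z|^2-1$ and

$$\Theta=|z-o|^2-1+\zeta^2+\zeta\varphi(2(z_p-\zeta)).$$

In this case $S$ lies in the unit balls centered at $0$ and $2o$, and hence in the interior of $\Omega$. As $\zeta\to0$, this function tends to $|z|^2-1$ with all derivatives on bounded sets. For fixed $\zeta$, the function $\Theta$ depends smoothly on small $\delta$ on $\Omega$.

Choose first $\zeta$ and then $\delta$ sufficiently small. Then $\Theta$ is strongly convex. By the implicit function theorem, $h$ is smooth and as close to $1$ in $C^m$ on the sphere as we wish. An even partition of unity writes $h^s-|\theta|^s$ as a sum of $p$ functions of the form $f^\sharp$, up to permutation of coordinates. Each $f$ has fixed bounded support and small $C^m$ norm. Since $T1$ is a positive multiple of $|\theta|^s$, Theorem 6(i) proves (i).

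Property (ii) holds because $\Psi\le0$ on $S$ and $\Lambda$ is Lipschitz near $S$. Near $e_p$ the argument of $\varphi$ exceeds $1$, so $\Theta=\Psi$ there. Moreover, $\Psi(e_p)=0$ and $\nabla\Psi(e_p)=2e_p$. Together with strong convexity, this proves (iii). ⋄

### 4.3. The reduction

We use ETH in the form that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 8.** Let $p\ge2$ and suppose that $s$ is not even. There is $\kappa_0=\kappa_0(p,s)$ such that the following hold for $\kappa\ge\kappa_0$.

(i) Problem (RFP) has no FPTAS unless P = NP.

(ii) Under ETH, no algorithm finds an $\varepsilon$-optimal point in time $\exp(O(\varepsilon^{-\gamma'}))\cdot\operatorname{poly}(\text{input size})$ with $\gamma'<\gamma(p)$.

**Proof.** Consider a 3-CNF formula with $n$ variables. All $o(\cdot)$ terms refer to $n\to\infty$. Fix a small $\iota>0$, and put $\lambda=\min\{1/100,\,1/(1152C_1)\}$. A small constant $r_0$ and a large integer constant $L$ will be chosen below.

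*Encoding.* List the affine functions

$$x_i-\frac13-\frac l{3L}\qquad(1\le i\le n,\ 0\le l\le L)$$

as $\ell_j(x)$. At a Boolean point, all $|\ell_j(x)|\ge1/3$. If some $x_i\in[1/3,2/3]$, then some $|\ell_j(x)|\le1/L$.

Take $\nu=\Theta(n^{1/k})$ so that the ball of radius $r_0$ in $R^k$ contains $3/\nu$-separated points $\xi^j$, one for each $j$. Set

$$A=\nu^{-(s-1+p/2)-2\iota}.$$

Fix explicit smooth functions $\alpha,\beta$ on $R^k$. The function $\alpha$ is supported in $|\xi|\le1/2$, with $0\le\alpha\le1$ and $\alpha(0)=1$. The function $\beta$ is supported in $|\xi|\le1$ and equals $\xi_1$ for $|\xi|\le2/3$. Form $\alpha_j,\beta_j$ as in Theorem 6(ii).

For signs $\chi_j=\pm1$, define

$$\rho=\rho_0+\lambda A^2\sum_j\psi_{\alpha_j},\qquad g_x(\tau)=\frac{sA\tau_1}{\nu\rho(\tau)}\sum_j\chi_j\ell_j(x)\psi_{\beta_j}(\tau).$$

Since $A^2\nu^{s+p-1}=\nu^{1-s-4\iota}\to0$, the density $\rho$ lies between positive constants. Theorem 6 and differentiation under the integral give

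$$\begin{aligned}H(\theta)&:=T\rho(\theta)=h(\theta)^s+\lambda A^2\sum_j\alpha_j^\sharp(\theta),\\ W_x(\theta)&:=\int\sigma(\langle\tau,\theta\rangle)g_x\rho\,d\tau=\frac A\nu\sum_j\chi_j\ell_j(x)\,\partial_1\beta_j^\sharp(\theta).\end{aligned}\tag{8}$$

The $\beta_j$ have disjoint supports. Hence, for unit $\theta$,

$$|W_x(\theta)|=A|\ell_j(x)||\theta_p|^{s-1}\quad\text{whenever }\alpha_j^\sharp(\theta)>0.\tag{9}$$

We take $r_0$ small enough that $|\theta_p|^s\ge1/2$ at these points.

We also need the following estimate. For unit $\theta$, $t=\langle\tau,\theta\rangle$ and $0\le v\le1$,

$$\int\big(|t+v|^s+|t-v|^s-2|t|^s\big)\rho\,d\tau\le Cv^2.\tag{10}$$

Indeed, the region $|t|\le2v$ contributes $O(v^{s+1})$. Elsewhere the bracket vanishes if $s=1$. If $s>1$, it is at most $Cv^2|t|^{s-2}$, which is integrable.

*The instance.* Divide the sphere into $N=\nu^{O(1)}$ cells of inverse polynomial diameter. Choose a point $\tau_l$ in each, at inverse polynomial distance from all $\pm e_i$. Let $\mu_l$ be $\rho(\tau_l)$ times the area of the cell.

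The integrands in (8) and (10) are bounded by $\nu^{O(1)}$. At distance at least $a$ from the points $\pm e_i$ and the equator $\theta^\perp$, their Lipschitz constants are $(\nu/a)^{O(1)}$. We can therefore choose $N$ so that the corresponding Riemann sums have error $o(A^2)$, uniformly in unit $\theta$, $v$, $x\in[0,1]^n$ and the signs.

Substitute into (6)

$$z(u)=o+\sum_l\mu_l^{1/s}u_l\tau_l,\qquad w(x,u)=\sum_l\mu_l^{1/s}u_l\,g_x(\tau_l).$$

These functions are affine in each argument. Let $D$ consist of the points $x\in[0,1]^n$ that satisfy the following linear constraints:

- the literals of each clause, written as $x_i$ or $1-x_i$, sum to at least $1$;
- $|g_x(\tau_l)|\le\nu^{-\iota}$ for every $l$.

*A support estimate.* For $|v'|\le v$, convexity gives

$$|t+v'|^s\le|t|^s+s\sigma(t)v'+\big(|t+v|^s+|t-v|^s-2|t|^s\big).$$

Let $x\in D$, $|\theta|=1$ and $|\eta|\le A$. Taking $v=A\nu^{-\iota}$ and using (8) and (10), we get

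$$\sum_l\mu_l|\langle\tau_l,\theta\rangle+\eta g_x(\tau_l)|^s\le H(\theta)+s\eta W_x(\theta)+o(A^2).$$

By Hölder's inequality and the concavity of $t^{1/s}$, every $u\in U$ therefore satisfies

$$\langle\theta,z-o\rangle-h(\theta)\le2\lambda A^2\sum_j\alpha_j^\sharp(\theta)+\eta\big(h(\theta)^{1-s}W_x(\theta)-w\big)+o(A^2).\tag{11}$$

With $\eta=0$, this gives $\operatorname{dist}(z,S)\le2\lambda A^2+o(A^2)$. Hölder's inequality also gives $|w|\le C\nu^{-\iota}$. Thus all denominators, and the factor $\Sigma/(P-w)$ in (7), lie between positive constants. Multiplying all numerators and denominators by one constant establishes (1) with some $\kappa_0(p,s)$.

*Boolean points.* Let $x\in D$ be Boolean. We show that

$$F(x)\le o(A^2).\tag{12}$$

If $z\in S$, then $G\le0$. Otherwise, choose a unit $\theta$ for which the left side of (11) equals $\operatorname{dist}(z,S)$. If all $\alpha_j^\sharp(\theta)$ vanish, this distance is $o(A^2)$, and so $G\le o(A^2)$.

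In the remaining case, (9) gives $h^{1-s}|W_x|\ge A/12$ at $\theta$. If $|w|<A/24$, the choice $\eta=-A\operatorname{sgn}W_x(\theta)$ in (11) would give

$$\operatorname{dist}(z,S)\le(2\lambda-1/24)A^2+o(A^2)<0.$$

Hence $|w|\ge A/24$, and

$$\Lambda(z)-w^2\le2C_1\lambda A^2-A^2/576+o(A^2)\le o(A^2).$$

This proves (12).

*Fractional points.* Suppose that $x\in D$ has a coordinate in $[1/3,2/3]$. Choose $j$ with $|\ell_j(x)|\le1/L$. Let $\theta$ be the unit vector along $(\xi^j,1)$, put $t_l=\langle\tau_l,\theta\rangle$, and take

$$u_l=\mu_l^{1-1/s}\sigma(t_l)\Big(\sum_i\mu_i|t_i|^s\Big)^{1/s-1}.$$

Then $u\in U$. By (8) and (9),

$$\langle\theta,z-o\rangle=H(\theta)^{1/s}+o(A^2)\ge h(\theta)+c\lambda A^2,\qquad |w|\le2A/L+o(A),$$

where $c$ does not depend on $L$. In particular, $\operatorname{dist}(z,S)\ge c\lambda A^2$.

The point $z$ is within $O(A^2)$ of $S$, and it lies beyond a supporting hyperplane whose normal is within $r_0$ of $e_p$. Since $e_p$ is the unique maximizer of $z_p$ on $S$, a sufficiently small $r_0$ places $z$ in the neighborhood of Theorem 7(iii). For a sufficiently large constant $L$, identity (7) now gives

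$$F(x)\ge c_2A^2\tag{13}$$

with a constant $c_2>0$.

*Choice of signs.* Suppose that $x^\circ$ is a satisfying assignment. By Theorem 6(ii), each $g_{x^\circ}(\tau_l)$ is a linear form in the signs whose coefficient vector has Euclidean norm at most

$$CA\nu^{s-1+p/2}=C\nu^{-2\iota}.$$

For a fixed integer $J$, a family of $2J$-wise independent uniform sign vectors can be constructed in polynomial time [19]. For a random member, the $2J$-th moment bound gives

$$\Pr\big(|g_{x^\circ}(\tau_l)|>\nu^{-\iota}/2\big)\le C_J\nu^{-2J\iota}.$$

The number $N=\nu^{O(1)}$ does not depend on $J$. For large $J$, a union bound shows that some member of the family has $x^\circ\in D$, with slack $\nu^{-\iota}/2$ in the constraints on $g_x$.

*Precision.* All coefficients arise from explicit functions by maximization and integration in fixed dimension, with polynomially bounded derivatives and rapidly decaying Fourier tails. Grids of polynomial size compute them to any prescribed inverse polynomial accuracy. We round them to rationals so that $G$ changes by $o(A^2)$ and each $g_x(\tau_l)$ by $o(\nu^{-\iota})$. This preserves (1), (12), (13) and the feasibility of $x^\circ$, after adjusting constants.

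*Conclusion.* For each sign vector with $D\ne\emptyset$, compute an $\varepsilon$-optimal point, where $\varepsilon$ is rational and lies between $c_2A^2/4$ and $c_2A^2/2$. Round that point to the nearest Boolean vector and test the formula.

If the formula is satisfiable, (12) and (13) show that one of the computed points has no coordinate in $[1/3,2/3]$. At that point each clause has a literal of value at least $1/3$, and hence greater than $2/3$. Its rounding therefore satisfies the formula. If the formula is unsatisfiable, every test fails.

Finally,

$$1/\varepsilon=\Theta\big(n^{(p+2s-2+4\iota)/(p-1)}\big).$$

An FPTAS would thus decide 3-SAT in polynomial time, which proves (i). If $\gamma'<\gamma(p)$, a sufficiently small $\iota$ gives $\varepsilon^{-\gamma'}=o(n)$, which proves (ii). ⋄

**Remark 1.** Under the assumptions of Theorem 8 and ETH, let $\gamma^*$ be the infimum of the attainable exponents $\gamma'$. Theorems 5 and 8 determine $1-\gamma^*$ within a factor of two:

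$$\frac{2s-1}{2p+2s-2}\le1-\gamma^*\le\frac{2s-1}{p+2s-2}.$$

For a box, this reads $1-1/p\le\gamma^*\le1-1/(2p)$.

## 5. Applications to investment and matrix uncertainty

The investment model of [1, Section 5] minimizes $\sum_ic_i^Tx/d_i^Tx$ subject to $x\ge0$, $\sum_jx_j\le1$ and further linear inequalities. Suppose that the costs $c_i$ and outputs $d_i$ depend affinely on common factors $u\in U$, and that (1) holds. Theorem 5 applies directly. Theorem 8 also holds for this model. Indeed, replacing $x\in[0,1]^n$ by $(1,x)/(n+1)$, and fixing the first coordinate by inequalities, puts every instance of Section 4 in this form.

The FPTAS dichotomy also holds when $u$ is a matrix in the unit ball of the Schatten $q$-norm. For even $s$, the $s$-th power of the dual norm is the polynomial $\operatorname{tr}((X^TX)^{s/2})$, so the proof of Theorem 3(i) applies. For other $s$, the diagonals of the matrices in this ball form exactly the $\ell_q$ ball, so Theorem 8 applies. Thus Frobenius norm uncertainty admits an FPTAS. For large enough $\kappa$, spectral norm uncertainty does not, unless P = NP.

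## 6. Conclusions

For a fixed number $p\ge2$ of ratios satisfying (1) with a sufficiently large constant $\kappa$, and assuming P ≠ NP, problem (RFP) has an FPTAS exactly when the dual exponent $s$ is even. In the other cases, ETH implies that the optimal accuracy exponent lies between $\gamma(p)$ and $\gamma(2p)$.

We have not closed the gap between these two exponents, and we have not treated $q=1$. The algorithm is a complexity result, and we make no claim about its practical speed. Replacing its enumeration by an adaptive branch-and-bound search over sketches is a natural next step.
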